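# Decisions Determine Distributions in Weak-to-Strong Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decision-aware weak-to-strong (W2S) training, a student outputs a softmax distribution over $K$ outcomes but is scored only on the action that this distribution recommends. Many distributions recommend the same action, so one expects the student's distribution to be largely arbitrary. We show that it is not, provided that the features are semialgebraic and the teacher is generic in an explicit sense. Such features include polynomial maps and ReLU networks of any size. For a broad class of strongly convex costs, equal actions imply equal distributions at almost every context, even when the action is one number. For the newsvendor, an arbitrarily small piece of one decision boundary determines all $K$ demand probabilities nearby, up to relabeling, and two context dimensions suffice for every $K$. We deduce that decision regret controls the mean squared logit error. For quadratic cost and Gaussian features, the local constant in this inequality has order $K^{-3}$ when the logits are orthonormal and the outcomes are equally spaced. It is smaller than every power of $K$ when the logits have bounded rank and variance. The main tool is Ax's theorem on the transcendence of exponentials.

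## 1. Introduction

Decision-aware learning fits a forecast by the cost of the action it induces. In the W2S framework of Ji and Xu (2026), a weak teacher supplies outcome distributions on unlabeled contexts. A strong student then fits a softmax model whose plug-in action has low expected cost under those distributions.

The student's distribution enters this objective only through its action. A newsvendor with 21 demand levels has 20 free probabilities at each context, and the objective inspects one quantile. The analysis of Ji and Xu nevertheless measures imitation and approximation by distances between logits. To pass from actions back to logits, their lower bound assumes that, at every context, the distance between two actions dominates the distance between the underlying distributions. This fails wherever two different distributions recommend the same action. We therefore ask:

> *If a student learns to make its teacher's decisions, how much of the teacher's distribution has it learned?*

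At a single context, the answer is very little. Across an open set of contexts, the answer is generically everything. A fixed optimal action imposes a linear equation on the outcome probabilities, and softmax turns it into an equation among exponentials of the logits. Exponentials of algebraic functions satisfy very few equations. The student can reproduce the teacher's equation only by reproducing its terms.

### 1.1. Our contribution

1. **Identification from discrete decisions.** Consider a boundary between two actions whose costs differ on at least three outcomes. Any piece of it determines the relative probabilities of those outcomes, up to finitely many alternatives (Theorem 1). For analytic features, a newsvendor policy that uses both extreme order quantities determines the whole demand distribution (Corollary 1).

2. **Identification from continuous decisions.** Equal actions imply equal distributions almost everywhere (Theorem 2). This covers analytic strongly convex costs with distinct scenario minimizers, provided that the action is scalar or the cost is semialgebraic. The student may be a ReLU network of any size.

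3. **Quantitative consequences.** Regret dominates squared logit error (Theorem 3), so a guarantee for one cost function transfers to others. For scalar actions, we find the number of unlabeled contexts needed for exact recovery to within one (Corollary 2). Theorem 4 exhibits polynomial and superpolynomial conditioning. The latter arises at small correlation dimension, the regime most favorable to W2S.

### 1.2. Relevant literature

**Contextual optimization.** Qi et al. (2025) introduced training of conditional distributions through a plug-in oracle. They prove consistency of the risk, the decisions and the fitted model. A conclusion of the last kind requires the true model to be the only one in the class that induces optimal decisions. We give conditions under which this holds for softmax models.

Decision losses are usually regarded as underidentifying the forecast. For predicted cost vectors (Elmachtoub and Grigas 2022), positive rescaling already leaves the decision unchanged; see arXiv:2612.10859 for a recent treatment. Liu (2026) discusses distinct distributions with a common optimal quantile, and Raeth and Ludwig (2026) supplement the decision loss with an energy score. Xu et al. (2026) obtain identification from the SPO+ surrogate. Our results use only the decision loss. The linear description of the distributions that share an action comes from property elicitation (Lambert et al. 2008).

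**Weak-to-strong generalization.** Burns et al. (2024) documented the phenomenon, and Dong et al. (2025) analyzed it through the correlation dimension of two representations. Ji and Xu (2026) carried that analysis over to decision risk. We study what their student learns besides its policy.

**Identifiability and exponential sums.** Fefferman (1994) recovers a generic sigmoidal network from its output function. Roeder et al. (2021) identify softmax representations from the full predictive distribution. The closest special case to ours is quadratic cost with linear features. There the policy is a softmax-gated mixture of constant experts, and Nguyen et al. (2024) study the recovery of such gates from a regression function. We know of no earlier result that recovers the distribution from a piece of a decision boundary, or that holds against all semialgebraic students.

Our algebraic tools are classical. Treating exponential sums as polynomials goes back to Ritt (1927), and Berenstein and Yger (1995) study their common zeros in several variables. We use the transcendence theorem of Ax (1971) and the Newton polytope identity of Ostrowski (1975). Corollary 2 uses a dimension count in the manner of Sontag (2002).

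**Organization.** Section 2 describes the model. Section 3 proves the identification theorems, and Section 4 quantifies them. Section 5 gives counterexamples obtained by dropping hypotheses.

**Notation.** We write $[K]=\{1,\dots,K\}$. The matrix $\Pi=I-\mathbf 1\mathbf 1^\top/K$ centers a logit vector. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $\operatorname{trdeg}$ denotes transcendence degree.

## 2. The Setting

### 2.1. Problem Setup

The context $x$ has a continuous positive density on a connected open set $\Omega\subseteq\mathbb R^d$. There are $K\ge3$ outcomes $z_1,\dots,z_K$, and action $w\in\mathcal A$ costs $c_k(w)$ under outcome $z_k$. For nonzero $p\in\mathbb R^K_{\ge0}$, the plug-in action is

$$\tilde w(p)\in\arg\min_{w\in\mathcal A}\sum_kp_kc_k(w).$$

It is unchanged by rescaling $p$. We consider two kinds of problem.

**Finite problems.** Here $\mathcal A$ is finite and ties are broken by a fixed order. In the newsvendor problem, $\mathcal A=\{z_1<\dots<z_K\}$ and $c_k(w)=c_u(z_k-w)_++c_o(w-z_k)_+$ with $c_u,c_o>0$. With $\tau=c_u/(c_u+c_o)$,

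$$c_k(z_{i+1})-c_k(z_i)=(c_u+c_o)(z_{i+1}-z_i)\big(\mathbb 1\{k\le i\}-\tau\big).\tag{1}$$

For a distribution $p$, the order is the smallest $z_i$ with $F_i(p):=p_1+\dots+p_i-\tau\ge0$.

**Smooth problems.** Here $\mathcal A=\mathbb R^m$. Each $c_k$ is real analytic and $\mu$-strongly convex, and the minimizers $w_k$ of the $c_k$ are distinct. By the implicit function theorem, $\tilde w$ is analytic on the positive orthant and continuous on the closed simplex.

### 2.2. The W2S Framework

The teacher has logits $\eta=\Theta_{\rm w}^\top\phi_{\rm w}$ and distribution $q=\operatorname{softmax}(\eta)$. The student has logits $\zeta=\Theta^\top\phi_{\rm s}$ and distribution $p=\operatorname{softmax}(\zeta)$. The student's regret at $x$ is

$$r(x)=\sum_kq_k(x)\big[c_k(\tilde w(p(x)))-c_k(\tilde w(q(x)))\big],\qquad \operatorname{Reg}(\zeta)=\mathbb E\,r(x).$$

Up to an additive constant, the W2S objective is the average of $r$ over $N$ unlabeled contexts. If $\eta$ is replaced by the true logit map $\eta^*$, then $\operatorname{Reg}$ is the excess decision risk $R-R^*$. Our results apply under both readings.

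## 3. Analysis of the W2S Objective

### 3.1. Blanket assumptions

**Assumption 1 (features).** The logit maps and feature maps are semialgebraic: their graphs are described by finitely many polynomial equalities and inequalities.

A function on a connected open set is *Nash* if it is real analytic and satisfies a nonzero polynomial equation $P(x,h(x))=0$. Outside a closed null set, a semialgebraic map is Nash on each of finitely many open pieces. A polynomial map has one piece. The pieces of a ReLU network are its linear regions.

We use two nonresonance conditions, both on the teacher alone.

- **(R1)** No combination $\sum_kn_k\eta_k$ with $n\in\mathbb Z^K\setminus\{0\}$ and $\sum_kn_k=0$ is constant on a nonempty open set.
- **(R2)** Within an open set where $\eta$ is Nash, there is no analytic hypersurface on which $\eta_j-\eta_k$ is constant for two different pairs $\{j,k\}$.

If $\phi_{\rm w}$ is nonconstant on every piece, (R1) holds for Lebesgue-almost every $\Theta_{\rm w}$. Indeed, each piece and each $n$ exclude only a proper linear subspace of parameters.

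If $\phi_{\rm w}$ is piecewise affine with rank at least two on every piece, (R2) also holds for almost every $\Theta_{\rm w}$. A violation makes the gradients of two different logit differences parallel, which is a proper algebraic condition.

### 3.2. Identification theorems

**Theorem 1 (finite problems).** *Let the teacher satisfy (R1) and (R2), and let $\eta,\zeta$ be Nash on a connected open set $U\subseteq\Omega$. Suppose that, in some open set $O\subseteq U$, an analytic hypersurface separates a region where $a$ is the teacher's only optimal action from a region where $b$ is. Suppose also that $r=0$ almost everywhere on $O$.*

*Put $v_k=c_k(a)-c_k(b)$ and $S=\{k:v_k\ne0\}$. If $|S|\ge3$, then there are a permutation $\sigma$ of $S$ and a positive function $\lambda$ such that*

$$v_k\,p_k(x)=\lambda(x)\,v_{\sigma(k)}\,q_{\sigma(k)}(x)\qquad\text{for all }k\in S,\ x\in U.\tag{2}$$

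The set $O$ may be arbitrarily small, while the conclusion holds on all of $U$. The permutation necessarily preserves the signs of the $v_k$. When $S=[K]$, normalization determines $\lambda$. For example, any two rows of the three-outcome moderation cost matrix of Ji and Xu differ in every entry, so one boundary leaves at most two candidates for $p$.

**Corollary 1 (newsvendor).** *Let the teacher satisfy (R1) and (R2), and let $\eta,\zeta$ be Nash on $\Omega$. Let $z_a<z_b$ be the smallest and largest quantities that the teacher orders with positive probability. If $\operatorname{Reg}(\zeta)=0$, then $p_k=q_{\sigma(k)}$ on $\Omega$, where $\sigma$ preserves $\{1,\dots,i\}$ for every $a\le i<b$. In particular, $p=q$ when $a=1$ and $b=K$.*

Some relabeling is unavoidable. Shuffling the levels below $z_a$ among themselves, or those above $z_b$, changes almost no order.

**Theorem 2 (smooth problems).** *Let the teacher satisfy (R1), and assume one of the following:*

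1. *the costs $c_k$ are semialgebraic;*
2. *the action is scalar and the teacher satisfies (R2).*

*On any connected open set where $\eta$ and $\zeta$ are Nash, either $p=q$ everywhere or the two actions differ almost everywhere. Consequently, every semialgebraic student satisfies*

$$\Pr\big[\tilde w(p(x))=\tilde w(q(x))\ \text{ and }\ p(x)\ne q(x)\big]=0.$$

### 3.3. Proof of Theorems 1 and 2

Call a subset of $\mathbb R^d$ *Zariski dense* if no nonzero polynomial vanishes on it. We use the following fact repeatedly.

**(Z)** A Nash function on a connected open set that vanishes on a Zariski dense subset is identically zero.

To see this, let $h\not\equiv0$ satisfy $\sum_ia_i(x)h^i=0$. After dividing by a power of $h$, we may assume that the polynomial $a_0$ is nonzero. It vanishes wherever $h$ does.

Call functions *independent modulo constants* if no nontrivial rational combination of them is constant. Given finitely many Nash functions, choose a basis of their rational span modulo constants and clear denominators. This gives Nash functions $y_1,\dots,y_M$, independent modulo constants, such that each given function is an integer combination of the $y_i$ plus a constant. Its exponential is then a positive multiple of a Laurent monomial in $X_i=e^{y_i}$. We call the $X_i$ *monomial coordinates*.

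#### Step 1: exponentials satisfy few equations.

**Lemma 1.** *Let $y_1,\dots,y_M$ be Nash on a connected open set $U$ and independent modulo constants. Let $W\subseteq U$ be an analytically embedded ball that is Zariski dense in $\mathbb R^d$. Then, as functions on $W$,*

$$\operatorname{trdeg}_{\mathbb R(x)}\mathbb R(x,e^{y_1},\dots,e^{y_M})\ge M-\operatorname{codim}W.$$

*Proof.* By (Z), the $y_i$ remain independent modulo constants on $W$. Let $\rho$ be the generic rank of their differentials there. Ax's theorem (Appendix B) gives $\operatorname{trdeg}_{\mathbb R}\mathbb R(y,e^y)\ge M+\rho$.

The differentials of $x_1,\dots,x_d$ have rank $\dim W$. We can therefore adjoin $\dim W-\rho$ coordinates, one at a time, so that each raises the rank. An element algebraic over a field has its differential in the span of that field's differentials. Each adjoined coordinate thus raises the transcendence degree, and

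$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,y,e^y)\ge M+\dim W.$$

By Zariski density, $x_1,\dots,x_d$ are algebraically independent on $W$, and each $y_i$ is algebraic over $\mathbb R(x)$. Subtracting $d$ proves the claim. $\square$

In codimension zero, the lemma says that $x_1,\dots,x_d,X_1,\dots,X_M$ are algebraically independent. In particular, exponentials of Nash functions whose pairwise differences are nonconstant are linearly independent.

#### Step 2: one hypersurface determines all terms.

**Lemma 2.** *Let $\eta$ be Nash on a connected open set $U$ and satisfy (R1) and (R2). Let $v\in\mathbb R^K$ have support $S$ with $|S|\ge3$. Suppose that $\sum_kv_ke^{\eta_k}=0$ on an analytic hypersurface $W\subset U$.*

*(a) Let $\zeta$ be Nash on $U$, and let $\sum_kv_ke^{\zeta_k}$ vanish on $W$ but not on all of $U$. Then there are a permutation $\sigma$ of $S$ and a nowhere zero continuous function $\lambda$ such that $v_ke^{\zeta_k}=\lambda v_{\sigma(k)}e^{\eta_{\sigma(k)}}$ on $U$ for all $k\in S$.*

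*(b) Let $\delta$ be Nash on $U$, and let $\sum_kv_ke^{\eta_k}\delta_k$ vanish on $W$. Then the functions $\delta_k$, $k\in S$, coincide on $U$.*

*Proof.* Relabel so that $S=[s]$, and subtract common functions so that $\eta_s=\zeta_s=0$. Shrink $W$ to the graph of an analytic function $g$ over a ball in $\mathbb R^{d-1}$.

We first show that $W$ is Zariski dense. Otherwise $g$ is Nash, and so are the functions $\eta_k(\cdot,g(\cdot))$. Put two indices of $S$ in the same class when their logits differ by a constant on $W$. By the linear independence noted after Lemma 1, the terms of $\sum_kv_ke^{\eta_k}$ cancel within each class. No class is therefore a singleton. Since $s\ge3$, two different pairs have constant differences on $W$, contrary to (R2).

*Part (a).* By (R1), $\eta_1,\dots,\eta_{s-1}$ are independent modulo constants. Choose monomial coordinates for all $\eta_k,\zeta_k$ with $k\in S$, such that $\eta_k=ny_k$ for $k<s$ and some positive integer $n$. The two sums become

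$$G(X)=\sum_{k<s}v_kX_k^n+v_s,\qquad H(X)=\sum_{k\le s}v_ke^{b_k}X^{A_k},$$

where $A_k\in\mathbb Z^M$ and $b_k\in\mathbb R$. By hypothesis, $H\ne0$.

Every polynomial $\sum_{k<s}\alpha_kX_k^\ell+\alpha_s$ with nonzero coefficients, $\ell\ge1$ and $s\ge3$ is irreducible. Indeed, its homogenization has no singular point in $\mathbb{CP}^{s-1}$, whereas two factors would have a common zero, which would be singular. In particular, $G$ is irreducible.

The Laurent polynomials that vanish on $X(W)$ form a prime ideal, because the analytic functions on $W$ form an integral domain. Lemma 1 shows that this ideal has height at most one. It contains $G$, so it is generated by $G$. Hence $H=GQ$ for a Laurent polynomial $Q$.

The Newton polytope of $H$ is the Minkowski sum of those of $G$ and $Q$. That of $G$ is a simplex of dimension $s-1$. That of $H$ therefore has dimension at least $s-1$, and it is the convex hull of at most $s$ points. It must be a simplex of dimension $s-1$ with distinct vertices $A_1,\dots,A_s$.

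The two simplices lie in parallel affine spaces. Every outer facet normal of the summand is an outer facet normal of the sum. Each simplex has $s$ facets, so they have the same normals and are positive homothets.

It follows that $H$ is a monomial times a polynomial $\sum_{k<s}\alpha_kX_k^\ell+\alpha_s$ with nonzero coefficients. Thus $H$ is irreducible as well, and $Q$ is a single term. The identity $H=GQ$ now matches the $s$ terms of $H$ with those of $G$. It is an identity of Laurent polynomials, so substituting $X=e^{y(x)}$ proves (a) on all of $U$.

*Part (b).* By Lemma 1, the functions $e^{\eta_1},\dots,e^{\eta_{s-1}}$ on $W$ have transcendence degree at least $s-2$ over $\mathbb R(x)$. The vector $(e^{\eta_1},\dots,e^{\eta_{s-1}},1)$ is annihilated by both $(v_k)$ and $(v_k\delta_k)$, whose entries are algebraic over $\mathbb R(x)$. Two independent equations of this kind would reduce the transcendence degree to at most $s-3$. The equations are therefore proportional, so the $\delta_k$ coincide on $W$. By (Z), they coincide on $U$. $\square$

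#### Step 3: finite problems.

*Proof of Theorem 1.* On the side where $a$ is optimal, $\langle v,q\rangle<0$, and zero regret gives $\langle v,p\rangle\le0$. The opposite inequalities hold on the other side. By continuity, both functions vanish on the hypersurface.

The function $\langle v,p\rangle$ is not identically zero. Otherwise $a$ and $b$ would always be tied for the student, and a fixed tie-breaking order could not select both. Lemma 2(a) gives (2) with $\lambda$ of constant sign. Summing over $k$ gives $\langle v,p\rangle=\lambda\langle v,q\rangle$, so $\lambda>0$. $\square$

*Proof of Corollary 1.* For $a\le i<b$, the analytic function $F_i(q)$ takes both signs on $\Omega$. It therefore changes sign across an analytic hypersurface (Appendix B), where the teacher switches between $z_i$ and $z_{i+1}$.

By (1), the corresponding vector $v$ takes one value on $\{1,\dots,i\}$ and one value of the opposite sign elsewhere. The permutation in (2) thus preserves $\{1,\dots,i\}$, and $v_{\sigma(k)}=v_k$. Normalization gives $p_k=q_{\sigma(k)}$. The functions $q_k$ are distinct by (R1), so the same permutation occurs for every $i$. $\square$

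#### Step 4: smooth problems.

*Proof of Theorem 2.* Both policies are analytic on the given set. If they agree on a subset of positive measure, they agree everywhere on it. We assume this and prove $p=q$ on a ball, which suffices by analyticity.

*Case 1: semialgebraic costs.* Normalize $\eta_K=0$ and choose monomial coordinates with $\eta_k=ny_k$ for $k<K$. Write $\eta=Ey$ and $\zeta=Ay+b$. The rows of $E$ are $ne_1,\dots,ne_{K-1},0$, and $A$ is an integer matrix.

The oracle $\tilde w$ is analytic and semialgebraic, hence Nash. The difference between the two actions is therefore a Nash function of $X\in\mathbb R^M_{>0}$. It vanishes on the image of $x\mapsto e^{y(x)}$, which is Zariski dense by Lemma 1. By (Z),

$$\tilde w(\operatorname{softmax}(Ay+b))=\tilde w(\operatorname{softmax}(Ey))\qquad\text{for all }y\in\mathbb R^M.\tag{3}$$

We may now vary $y$ freely. Take $y$ outside finitely many hyperplanes, replace it by $Ty$, and let $T\to\infty$. The right side of (3) tends to $w_k$, where $k=\arg\max Ey$, and every $k$ occurs. The limit of the left side depends only on which row vector of $A$ is maximal at $y$. Since the $w_k$ are distinct, $A$ has $K$ distinct rows, and $\arg\max Ay=\arg\max Ey$ for all such $y$. In particular, each row of $A$ is the strict maximum somewhere.

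Fix $j\ne k$, and choose $y^0$ so that $Ey^0$ is maximal exactly at $j$ and $k$. Near $y^0$ we have $\max_lA_ly=\max(A_jy,A_ky)$, and both rows are maximal at $y^0$. Any third maximal row would be a subgradient of this function. It would then lie between $A_j$ and $A_k$ and could never be a strict maximum. So $Ay^0$ is also maximal exactly at $j$ and $k$.

Substitute $Ty^0+y$ in (3) and let $T\to\infty$. We obtain two distributions on $\{j,k\}$ with a common optimal action $w$. Their log odds are $(Ay+b)_j-(Ay+b)_k$ and $(Ey)_j-(Ey)_k$. If these differed, the two first-order conditions would force $\nabla c_j(w)=\nabla c_k(w)=0$, contrary to $w_j\ne w_k$. All logit differences therefore agree, and $p=q$.

*Case 2: scalar actions.* Put $g_k=c_k'$, which vanishes only at $w_k$. The teacher takes action $w$ exactly when $\sum_kg_k(w)e^{\eta_k}=0$. The $e^{\eta_k}$ are linearly independent by (R1), so the policy is nonconstant. Hence there is an interval of actions $w\notin\{w_1,\dots,w_K\}$ whose level sets contain analytic hypersurfaces.

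For each such $w$, apply Lemma 2(a) with $v_k=g_k(w)$. The student's sum is not identically zero, because its policy is nonconstant. Some permutation $\sigma$ occurs for uncountably many $w$. For these $w$, any fixed $x$, and $j\ne k$,

$$g_k(w)\,g_{\sigma(j)}(w)\,p_kq_{\sigma(j)}=g_j(w)\,g_{\sigma(k)}(w)\,p_jq_{\sigma(k)}.$$

By analyticity this holds for every real $w$. At $w=w_k$ it gives $g_{\sigma(k)}(w_k)=0$, so $\sigma(k)=k$. Thus $p$ is proportional to $q$, and $p=q$. $\square$

## 4. Regret Bounds and W2S Performance

We now fix the student's features. We assume that $\phi_{\rm s}$ and $\eta$ are square integrable. The centered student logits, identified when equal almost everywhere, form a vector space $\mathcal F$. Its dimension is $d_{\rm s}(K-1)$, where $d_{\rm s}=\operatorname{rank}\mathbb E[\phi_{\rm s}\phi_{\rm s}^\top]$.

### 4.1. Regret controls logit error

**Theorem 3.** *Assume either the hypotheses of Theorem 2, or those of Corollary 1 with $a=1$, $b=K$ and $\phi_{\rm s}$ Nash on $\Omega$. For every $B$ there is $\gamma>0$ such that all students with $\|\Theta\|_F\le B$ satisfy*

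$$\operatorname{Reg}(\zeta)\ \ge\ \gamma\,\mathbb E\|\Pi(\zeta(x)-\eta(x))\|_2^2.\tag{4}$$

The constant depends on the teacher, the cost, the features, the context distribution and $B$. The teacher need not belong to the student's class. The proof is in Appendix A.1.

The theorem has three consequences for the framework of Ji and Xu, whenever the relevant logit map is centered and meets its hypotheses.

1. **Imitation.** Their imitation error $\rho_{\rm s\to w}$ is the minimum of the expectation in (4) over the parameter ball. The population W2S regret is therefore at least $\gamma\rho_{\rm s\to w}$. A student that cannot copy the teacher's logits cannot copy its decisions.

2. **Estimation.** Take $\eta=\eta^*$. Any estimator in the ball has mean squared centered logit error at most $(R-R^*)/\gamma$. Their excess-risk bound thus also bounds the error of the entire fitted distribution. Moreover, (4) is the inequality that their lower-bound proof extracts from its pointwise assumption. For bounded parameters, it holds without that assumption.

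3. **Transfer.** Let $c'$ be any other cost satisfying their Assumption 2, with constants $\mu',L',G'$. By their Lemmas 1 and 2, the same fitted distribution has excess risk under $c'$ at most $L'K(G')^2(R-R^*)/(8(\mu')^2\gamma)$.

### 4.2. How many unlabeled contexts are needed?

**Corollary 2.** *Assume the hypotheses of Theorem 2, with $\phi_{\rm s}$ and $\eta$ Nash on $\Omega$ and $\Pi\eta\in\mathcal F$. Draw $N$ independent contexts. If $N\ge d_{\rm s}(K-1)+1$, then almost surely every minimizer of the empirical W2S objective over $\mathcal F$ has $p=q$. If the action is scalar and $N<d_{\rm s}(K-1)$, then almost surely some minimizer has $p\ne q$.*

The proof is in Appendix A.2.

### 4.3. When is recovery stable?

Take $c_k(w)=(w-z_k)^2$ with distinct $z_k\in[0,1]$. Let $x\sim\mathcal N(0,I_d)$, $\phi_{\rm s}(x)=x$ and $\eta_k=\theta_k^\top x$. The local version of the constant in (4) is

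$$\gamma_0=\min_{\Delta\mathbf 1=0,\ \|\Delta\|_F=1}\ \lim_{t\to0}t^{-2}\operatorname{Reg}(\eta+t\Delta^\top x).$$

Write $\bar z=K^{-1}\sum_kz_k$ and $s_z^2=K^{-1}\sum_k(z_k-\bar z)^2$.

**Theorem 4.**

*(a) If the $\theta_k$ are orthonormal, then $\gamma_0\gtrsim s_z^2K^{-3}$, uniformly in $d$. If also $z_k=k/K$, then $\gamma_0\asymp K^{-3}$.*

*(b) Suppose that the $\theta_k$ have norm at most one and span $\rho\ge1$ dimensions. Then $\gamma_0\le(C/\ell)^\ell$ for every positive integer $\ell$ with $2\ell^\rho<K$, where $C$ is universal.*

The proof is in Appendix A.3. Part (a) is local and does not bound the global constant $\gamma$ from below.

**Remark 1 (the price of low overlap).** Suppose that both feature maps represent the centered true logits exactly. Those logits then lie in the intersection of the two feature spans in $L^2$. The correlation dimension $d_{\rm s\wedge w}$ is the trace of the product of the projections onto these spans, so it is at least the dimension of the intersection. Hence $\rho\le d_{\rm s\wedge w}$ in part (b).

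Ji and Xu identify small $d_{\rm s\wedge w}$ as the regime where W2S helps most. In that regime the distribution remains identifiable for nonresonant models, but a very small regret can conceal a much larger error in it.

## 5. Examples

The following examples allow a constant feature.

**Two outcomes on a boundary are not enough.** Under zero-one classification cost, each boundary has $|S|=2$. Multiplying all logits by a positive constant changes the distribution and no decision.

**One context dimension is not enough for finite problems.** Consider a newsvendor with $x\in\mathbb R$ and

$$q\propto(1,\ B_2e^{a_2x},\ B_3e^{a_3x}),\qquad 0<a_2<a_3.$$

Condition (R1) holds when $a_3/a_2$ is irrational, but (R2) fails. The policy is described by two switching points. Fixing them imposes a nonsingular linear system on $(B_2,B_3)$. Every small change of the slopes can therefore be offset by a change of $(B_2,B_3)$.

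**Resonance can hide the distribution.** Take quadratic cost, outcomes $0,1,2,3$, and $X=e^x$. The distributions

$$q\propto(1,\ 3X,\ 3X^2,\ X^3),\qquad p\propto\left(1,\ \tfrac32X^2,\ \tfrac32X,\ X^3\right)$$

both have mean $3X/(1+X)$. The teacher is binomial and violates (R1).

**Analytic features are not enough.** With quadratic cost and outcomes $0,1,2$, the distribution

$$p=q+\tfrac12q_1q_2q_3\,(1,-2,1)$$

has the same mean as $q$, and its logits are analytic whenever $\eta$ is. ReLU networks can approximate these logits. So no single $\gamma$ in (4) serves all students, although Theorem 2 applies to each of them.

## 6. Concluding Remarks

A decision loss sees little of a distribution at any one context. For semialgebraic softmax models and nonresonant teachers, agreement across contexts supplies the rest. The stability of this recovery can depend sharply on the rank of the logits.

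Our results do not cover features that themselves contain exponentials or logarithms, such as attention layers. We have also computed the local constant only for quadratic cost. Its order for the newsvendor, and the rank at which it becomes polynomial in $K$, remain open.

## Appendix A. Omitted Proofs in Section 4

### A.1. Proof of Theorem 3

For a smooth problem, let $\dot w_\delta(x)$ be the derivative of the action along $\eta+t\delta$ at $t=0$. Differentiating the first-order condition gives

$$\dot w_\delta=-\Big(\sum_kq_k\nabla^2c_k(\tilde w(q))\Big)^{-1}\sum_kq_k\delta_k\nabla c_k(\tilde w(q)).$$

**Lemma 3.** *Under the hypotheses of Theorem 2, if $\delta\in\mathcal F$ and $\dot w_\delta=0$ almost everywhere, then $\delta=0$.*

*Proof.* Work on a ball where $\eta$ and $\delta$ are Nash. Since $\delta$ is centered, it suffices to show that its coordinates coincide. In Case 2, apply Lemma 2(b) on one of the level hypersurfaces from Step 4.

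In Case 1, set $X_K=1$ and consider the Nash map

$$(x,X_1,\dots,X_{K-1})\mapsto\sum_kX_k\delta_k(x)\nabla c_k(\tilde w(X)).$$

It vanishes on the graph $X_k=e^{\eta_k(x)-\eta_K(x)}$, which is Zariski dense by Lemma 1. By (Z), it vanishes identically. By homogeneity and continuity, we may evaluate it at $X=e_j+e_k$. There $\nabla c_j=-\nabla c_k\ne0$, so $\delta_j=\delta_k$. $\square$

Suppose that (4) fails. Center all logits. There are students $\zeta_n$ in the parameter ball with

$$t_n^2:=\mathbb E\|\zeta_n-\eta\|_2^2>0,\qquad \operatorname{Reg}(\zeta_n)/t_n^2\to0.$$

The $t_n$ are bounded, so $\operatorname{Reg}(\zeta_n)\to0$. Pass to a subsequence along which the parameters converge, with limiting logits $\zeta$ and distribution $p$.

**Step 1: the limit is the teacher.** In a smooth problem, Fatou's lemma gives $\operatorname{Reg}(\zeta)=0$. Theorem 2 then gives $\zeta=\eta$ almost everywhere.

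For the newsvendor, (1) shows that the regret at a context is at least a positive constant times $|F_i(q)|$ whenever the student's $F_i$ has the opposite sign. Hence $F_i(p)F_i(q)\ge0$ everywhere, for each $i<K$.

If some $F_i(p)$ were identically zero, every other $F_j(p)$ with $j<K$ would have a constant strict sign. This is impossible, because $K\ge3$ and each $F_j(q)$ takes both signs. By analyticity, $F_i(p)$ and $F_i(q)$ therefore have the same strict sign almost everywhere. Thus $\operatorname{Reg}(\zeta)=0$, and Corollary 1 gives $\zeta=\eta$.

**Step 2: regret grows quadratically.** We now have $\eta\in\mathcal F$ and $t_n\to0$. Along a further subsequence, $\zeta_n=\eta+t_n\delta_n$ with $\delta_n\to\delta\ne0$ in $\mathcal F$. In a smooth problem, strong convexity, Fatou's lemma and Lemma 3 give

$$\liminf_n\operatorname{Reg}(\zeta_n)/t_n^2\ge\tfrac\mu2\,\mathbb E\|\dot w_\delta\|_2^2>0,$$

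which is a contradiction.

For the newsvendor, put $f=F_1(q)$ and $v_k=\mathbb 1\{k=1\}-\tau$. Let $W$ be a connected analytic hypersurface on which $f=0$. On $W$, the derivative of $f$ in the logit direction $\delta$ and its spatial gradient are

$$\dot f=\sum_kv_kq_k\delta_k,\qquad\nabla f=\sum_kv_kq_k\nabla\eta_k.$$

Apply Lemma 2(b) to $\delta$ and to the partial derivatives of $\eta$. It shows that neither $\dot f$ nor $\nabla f$ vanishes identically on $W$. By analyticity, both are nonzero at some point of $W$.

Near this point, the student's $F_1$ equals $f+t_n\dot f+o(t_n)$ uniformly. Its sign is thus opposite to that of $f$ on a layer of volume at least $\kappa t_n$ on which $|f|\ge\kappa t_n$, for some $\kappa>0$. The context density is bounded below there. So $\operatorname{Reg}(\zeta_n)/t_n^2$ is bounded away from zero, again a contradiction. $\square$

### A.2. Proof of Corollary 2

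Center $\eta$ and put $D=\dim\mathcal F$. The minimizers are exactly the students that match the teacher's action at every sampled context.

We claim that, after $j$ contexts, the matching students other than $\eta$ are almost surely covered by countably many connected analytic submanifolds of $\mathcal F\setminus\{\eta\}$ of dimension at most $D-j$. This is clear for $j=0$.

Given such a cover, choose one point in each submanifold. By Theorem 2, almost surely all the chosen students disagree with the teacher at the next context. The survivors in each submanifold then lie in a proper analytic subset, which lowers the dimension. At $j=D+1$, nothing survives.

Now let the action be scalar. For each nonzero $\delta\in\mathcal F$, the analytic function $\dot w_\delta$ is nonzero almost everywhere by Lemma 3. By induction, the functionals $\delta\mapsto\dot w_\delta(x_j)$, $j\le N<D$, are almost surely linearly independent. The implicit function theorem gives a manifold of minimizers through $\eta$ of dimension $D-N>0$. $\square$

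### A.3. Proof of Theorem 4

Put $\delta=\Delta^\top x$, $Z=\sum_ke^{\eta_k}$ and $w=\sum_kq_kz_k$. By dominated convergence, the limit defining $\gamma_0$ is $\mathbb E\dot w^2$, where

$$\dot w=\sum_kq_k(z_k-w)\delta_k=\sum_{j<k}q_jq_k(z_j-z_k)(\delta_j-\delta_k).$$

In both parts, Jensen's inequality gives $Z\ge K\exp(K^{-1}\sum_k\eta_k)$. Hence every fixed moment of $K/Z$ is bounded by a universal constant.

**Part (a).** Rotate so that $\eta_k=x_k$. Then

$$T:=Z^2\dot w=\sum_{j<k}\sum_{l\le d}\beta_{jkl}\,e^{x_j+x_k}x_l,\qquad\beta_{jkl}=(z_j-z_k)(\Delta_{lj}-\Delta_{lk}).$$

As a function of any one coordinate, $T$ lies in the fixed space $\mathcal V=\operatorname{span}\{1,t,e^t,te^t\}$. Equivalence of norms on $\mathcal V$ gives $\mathbb E[e^{4x_i}T^2]\lesssim\mathbb ET^2$. Since $Z^4\le K^3\sum_{i\le K}e^{4x_i}$, we obtain $\mathbb E[Z^4T^2]\lesssim K^4\,\mathbb ET^2$. Applying Cauchy–Schwarz to $\mathbb ET^2=\mathbb E[\dot w\cdot Z^2T]$ yields

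$$\mathbb E\dot w^2\gtrsim K^{-4}\,\mathbb ET^2.\tag{5}$$

Take the basis of $\mathcal V$ dual to $1,t,e^t,te^t$ in the Gaussian inner product. The duals of the last three functions have mean zero. For each term of $T$, let $\psi_{jkl}$ be the product of the duals of its nonconstant one-coordinate factors. This function has inner product one with its own term $e^{x_j+x_k}x_l$ and zero with every other term.

Two of the $\psi_{jkl}$ are orthogonal when they involve different sets of coordinates. At most three involve the same set, and their norms are universally bounded. Thus $\Psi=\sum\beta_{jkl}\psi_{jkl}$ satisfies $\mathbb E[T\Psi]=\sum\beta_{jkl}^2$ and $\mathbb E\Psi^2\lesssim\sum\beta_{jkl}^2$. It follows that

$$\mathbb ET^2\gtrsim\sum\beta_{jkl}^2.\tag{6}$$

For vectors $u,a$ with zero coordinate sums, expansion gives

$$\sum_{j<k}(u_j-u_k)^2(a_j-a_k)^2=K\sum_ku_k^2a_k^2+\|u\|_2^2\|a\|_2^2+2\langle u,a\rangle^2.$$

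Take $u=z-\bar z\mathbf 1$ and let $a$ range over the rows of $\Delta$. This gives $\sum\beta_{jkl}^2\ge Ks_z^2$. Together with (5) and (6), it proves the lower bound.

For $z_k=k/K$, we have $s_z^2\asymp1$. Choose $k$ with $|z_k-\bar z|\le1/K$, and take $\delta=x_1\Pi e_k$, whose coefficient matrix has norm of order one. Then $\dot w=q_k(z_k-w)x_1$. We have $\|q_k\|_{L^8}\lesssim K^{-1}$. Also,

$$w-\bar z=Z^{-1}\sum_j(z_j-\bar z)(e^{x_j}-\mathbb Ee^{x_j}).$$

The summands are independent and centered, so $\|w-\bar z\|_{L^4}\lesssim K^{-1/2}$. Hölder's inequality gives $\mathbb E\dot w^2\lesssim K^{-3}$.

**Part (b).** Polynomials of degree below $\ell$ on the span of the $\theta_k$ form a space of dimension at most $\ell^\rho$. Since $2\ell^\rho<K$, there is a unit vector $a\in\mathbb R^K$ with

$$\sum_ka_kP(\theta_k)=\sum_ka_kz_kP(\theta_k)=0$$

for all such polynomials $P$. In particular $\sum_ka_k=0$, so $\delta_k=a_kx_1$ is an admissible direction.

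In $\dot w=x_1Z^{-1}\sum_ka_k(z_k-w)e^{\eta_k}$, the Taylor terms of the exponentials of degree below $\ell$ cancel. Therefore

$$|\dot w|\le\frac{|x_1|}{Z}\sum_k|a_k|\,\frac{|\eta_k|^\ell e^{|\eta_k|}}{\ell!}.$$

We have $\sum_k|a_k|\le K$ and $\|\eta_k^\ell\|_{L^4}\le(4\ell)^{\ell/2}$. Hölder's inequality gives $\|\dot w\|_{L^2}\lesssim(4\ell)^{\ell/2}/\ell!$. Squaring and using $\ell!\ge(\ell/e)^\ell$ completes the proof. $\square$

## Appendix B. Standard Facts

**Ax's theorem** (Ax 1971, Theorem 3, applied to the fraction field of analytic functions). Let $y_1,\dots,y_M$ be real analytic on a ball, with no nontrivial rational combination constant. Let $\rho$ be the generic rank of their Jacobian. Then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_M,e^{y_1},\dots,e^{y_M})\ge M+\rho.$$

**Nash functions** (Bochnak et al. 1998, Chapters 2 and 8). On a connected open semialgebraic set, a function is Nash exactly when it is analytic and semialgebraic. Nash functions are closed under sums, products, composition and differentiation. The unique minimizer of a semialgebraic family of functions depends semialgebraically on the parameters.

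**Newton polytopes** (Ostrowski 1975). The Newton polytope of a nonzero Laurent polynomial is the convex hull of its exponent vectors. The Newton polytope of a product is the Minkowski sum of those of its factors.

**Analytic zero sets** (Krantz and Parks 2002, Chapter 6). The zero set of a nonzero analytic function on a connected analytic manifold has a locally finite stratification by analytic submanifolds of lower dimension. Removing the strata of codimension at least two leaves the manifold connected. Hence an analytic function that takes both signs changes sign across some analytic hypersurface.

## References

Ax J (1971) On Schanuel's conjectures. *Annals of Mathematics* 93:252–268.

Berenstein CA, Yger A (1995) Exponential polynomials and D-modules. *Compositio Mathematica* 95:131–181.

Bochnak J, Coste M, Roy MF (1998) *Real Algebraic Geometry*. Springer.

Burns C, et al. (2024) Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. *ICML*.

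Dong Y, Li Y, Li Y, Lee JD, Lei Q (2025) Discrepancies are virtue: Weak-to-strong generalization through lens of intrinsic dimension. arXiv:2502.05075.

Elmachtoub AN, Grigas P (2022) Smart "predict, then optimize". *Management Science* 68:9–26.

Fefferman C (1994) Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10:507–555.

Ji J, Xu R (2026) Weak-to-strong learning in decision making. arXiv:2607.18467.

Krantz SG, Parks HR (2002) *A Primer of Real Analytic Functions*, 2nd ed. Birkhäuser.

Lambert N, Pennock DM, Shoham Y (2008) Eliciting properties of probability distributions. *ACM Conference on Electronic Commerce*.

Liu M (2026) Decision-focused learning: When and why traditional prediction models fail. arXiv:2606.21773.

Nguyen H, Ho N, Rinaldo A (2024) On least square estimation in softmax gating mixture of experts. *ICML*.

Ostrowski AM (1975) On multiplication and factorization of polynomials, I. *Aequationes Mathematicae* 13:201–228.

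Qi M, Grigas P, Shen ZJM (2025) Integrated conditional estimation-optimization. arXiv:2110.12351.

Raeth K, Ludwig N (2026) Decision-aware training for sample-based generative models. arXiv:2607.01171.

*Recovering predictions without regretting decisions: A cone-constrained prediction recovery for decision-focused learning* (2026). arXiv:2612.10859.

Ritt JF (1927) A factorization theory for functions $\sum a_ie^{\alpha_ix}$. *Transactions of the AMS* 29:584–596.

Roeder G, Metz L, Kingma DP (2021) On linear identifiability of learned representations. *ICML*.

Sontag ED (2002) For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12:553–583.

Xu J, Mou C, Liu K, Xu D, Zhang Y (2026) Geometric identification in predict-then-optimize learning. arXiv:2609.33472.
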